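# Among $L^p$ Distortions, Only Squared Error Permits Optimal Compression of Gaussian Signals from Sub-Landau Linear Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kipnis, Eldar and Goldsmith showed that, under squared error, a stationary Gaussian signal can often be sampled below its Nyquist or Landau rate and still be compressed at its distortion-rate function. We show that this is true for no other power of the error. Let the distortion be $|x-\hat x|^p$ with $1\le p<\infty$ and $p\ne2$, and let the spectral density be continuous almost everywhere. At every positive bitrate, non-adaptive linear samplers of any given rate below the Landau rate stay bounded away from the distortion-rate function. The critical sampling rate is therefore the Landau rate, whatever the bitrate. We also find the order of the loss when $p>2$ and the spectral density is comparable to $(1+|f|)^{-\alpha}$ with $1<\alpha<3$. At sampling rate $f_s$, the least excess distortion is of order $f_s^{1-2\alpha}$. For the Gauss–Markov process this is $f_s^{-3}$, whereas under squared error the excess vanishes at a finite sampling rate.

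## I. Introduction

To recover a stationary signal exactly from linear samples, one must sample at its Landau rate $f_{\rm Lnd}$, the measure of its spectral support [2]. A digital representation is never exact, so one may hope that a limited bitrate lowers this requirement.

Kipnis, Eldar and Goldsmith [1] confirmed this for Gaussian signals and squared error, in a setting that they called analog-to-digital compression (ADX). Let $S$ be the power spectral density (PSD), and let $\theta$ be the reverse water-filling level at bitrate $R$. They showed that the distortion-rate function (DRF) is attained from linear samples taken at the critical rate

$$f_R=\mu\{f:S(f)>\theta\},\tag{1}$$

where $\mu$ is Lebesgue measure. This rate is finite even if the signal is not bandlimited.

The natural explanation is that a code of finite bitrate uses only some of the signal's degrees of freedom, so the sampler can omit the others. Nothing in this explanation mentions squared error. We ask whether the conclusion survives when the error is measured by its $p$th power.

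It does not. For $1\le p<\infty$ with $p\neq2$, and under a mild condition on the PSD, the critical rate for non-adaptive linear sampling is $f_{\rm Lnd}$ at every positive bitrate (Theorem 2 and Corollary 3). This includes absolute error and exponents arbitrarily close to $2$. For $p>2$ and power-law spectra with exponent between $1$ and $3$, we also determine the loss up to constant factors (Theorem 4).

The reason is that a weak spectral band has two uses. The encoder can describe it, and it can consult it when choosing between codewords. Under squared error, a band that is absent from the codewords adds the same amount to the distortion of each. Under any other power it changes their ranking, and taking this into account costs no bits.

We briefly place the result in context. Combined sampling and source coding of Gaussian processes was analyzed for uniform samplers in [3] and for bounded linear samplers in [1]; see also the survey [4]. Related work treats cyclostationary sources [5], dense sampling [6], and compressed sensing [7]. All of it uses squared error. So does [8], where the components below the water level are found to affect the dispersion, though not the first-order rate. Boda and Narayan [9] allow general distortion measures, for samplers that select components of a discrete memoryless source. Without a sampling constraint, non-quadratic distortion has been studied for memoryless sources [10], and at high resolution for fractional Brownian motion [11]. We know of no earlier determination of the critical sampling rate for any $p\ne2$. No analogue of the water-filling formula is known for these exponents, and our proofs do not evaluate the DRF.

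Several of our tools are borrowed. The exponential form of optimal test channels is classical [12]. Differentiating a free energy along a Gaussian interpolation is a method of spin-glass theory [14], [15], and the use of a weak random field to lower a free energy is in the spirit of [16]. We also use superoscillation [17] and the rare-symbol argument behind capacity per unit cost [18].

Section II explains the mechanism in finite dimensions, and Section III formulates the problem. Section IV determines the critical rate, and Section V the size of the loss. Section VI concludes. The proofs are in the Appendix.

## II. The Mechanism in Finite Dimensions

This section is motivation and is not used in the proofs.

Let $X$ be a nondegenerate Gaussian vector in $\mathbb R^n$, and let $\rho(z)=|z|^p$. An optimal test channel has the form [12]

$$Q(dy\mid x)\ \propto\ q(dy)\exp\Big(-\frac1\lambda\sum_i\rho(x_i-y_i)\Big).$$

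Suppose that this channel can be run from linear samples that do not see a direction $g$. The relative weight of two reproduction points $y,y'$ is then constant along $g$, so

$$\sum_i g_i\big[\rho'(x_i-y_i)-\rho'(x_i-y_i')\big]=0\quad\text{for almost all }x.\tag{2}$$

For $p=2$, the vector $x$ cancels and (2) says that $y-y'\perp g$. This holds whenever $g$ is an eigenvector whose eigenvalue is below the water level.

For $p\ne2$, each term of (2) depends on a different coordinate of $x$, so each is constant. This forces $y_i=y_i'$ whenever $g_i\ne0$. If $g$ has no zero entries, there is only one reproduction point and the rate is zero.

Three difficulties arise for stationary signals. Codes are only asymptotically optimal, so (2) can hold only approximately. The unseen directions depend on an arbitrary sampler. Finally, the values of a bandlimited signal cannot be varied one at a time.

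## III. Problem Formulation and Preliminaries

### A. Signals, samplers and codes

Let $X$ be a real, zero-mean, stationary Gaussian process with PSD $S\in L^1(\mathbb R)$ and variance $\sigma^2>0$. We assume throughout:

**(A)** There is a symmetric open set $\mathcal S$ such that $S=0$ almost everywhere outside $\mathcal S$, and $S$ is bounded away from zero on each compact subset of $\mathcal S$.

Every PSD that is continuous almost everywhere satisfies (A). The Landau rate is $f_{\rm Lnd}=\mu(\mathcal S)\in(0,\infty]$.

Fix $1\le p<\infty$, and measure information in nats. A *sampler* of rate $f_s$ and horizon $T$ is a list of at most $f_sT$ random variables in the closed linear span of $\{X(s):s\in\mathbb R\}$. The list may depend on $T$, $R$ and $p$, but not on the realization of $X$. This covers the bounded linear samplers of [1], including filter banks and nonuniform sampling.

A *code* of bitrate $R$ maps the samples to one of at most $e^{RT}$ codewords $y_m\in L^p[0,T]$. Writing $\hat X$ for the chosen codeword, define

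$$D_p(f_s,R)=\liminf_{T\to\infty}\ \inf_{\text{sampler, code}}\ \frac1T\,\mathbb E\int_0^T|X-\hat X|^p .$$

Randomized encoders do not lower this quantity.

### B. The distortion-rate function

The DRF is

$$D_p(R)=\lim_{T\to\infty}\ \inf_{I(X;\hat X)\le RT}\ \frac1T\,\mathbb E\int_0^T|X-\hat X|^p .$$

By subadditivity the limit is also an infimum over $T$. The function is convex, equals $\mathbb E|X(0)|^p$ at $R=0$, and tends to zero as $R\to\infty$.

We use the source coding theorem for ergodic sources [12, Ch. 7], [13], in the following form: codes of bitrate $R$ with direct access to $X$ attain $D_p(R)+o(1)$ as $T\to\infty$. It applies because the unit-length segments of $X$ form a mixing sequence in $L^p[0,1]$.

For finite $R$ we have $D_p(R)>0$. Otherwise $X-\mathbb E[X\mid\hat X]$ could be made small in time-averaged $L^1$. Its fourth moment is bounded, so it would also be small in $L^2$, contrary to the water-filling formula.

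Hence for each $R>0$ there is a supporting slope $\lambda>0$. For every $T$ and every reconstruction,

$$\mathbb E\int_0^T|X-\hat X|^p+\lambda I(X;\hat X)\ \ge\ T\Lambda,\qquad \Lambda:=D_p(R)+\lambda R.\tag{3}$$

We call the left side the *cost* of the reconstruction.

The *critical sampling rate* is

$$f_R(p)=\inf\{f_s:D_p(f_s,R)=D_p(R)\},$$

with $\inf\emptyset=\infty$.

## IV. The Critical Sampling Rate

### A. Main result

The achievability half is routine.

**Proposition 1 (achievability).** *Assume (A). If $f_s\ge f_{\rm Lnd}$, then $D_p(f_s,R)=D_p(R)$ for all $1\le p<\infty$ and $R>0$.*

**Theorem 2 (converse).** *Assume (A), and let $1\le p<\infty$ with $p\ne2$. For every $R>0$ and every $f_s<f_{\rm Lnd}$,*

$$D_p(f_s,R)>D_p(R).$$

**Corollary 3.** *Under (A), $f_R(p)=f_{\rm Lnd}$ for every $R>0$ and every $p\in[1,\infty)\setminus\{2\}$.*

The proof of Theorem 2 runs as follows. Below the Landau rate, a Gaussian component of $X$ with positive power is independent of the samples. We reveal it gradually to a randomized encoder that uses the given codebook. If the code is asymptotically optimal, this brings no gain, and an approximate form of (2) follows. That identity persists when a localized pulse is added to the signal.

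For $p>2$ we add a tall pulse. A good code must follow it, since a peak of height $a$ costs $O(a^2)$ nats to flag and about $a^p$ to ignore. This contradicts the identity.

For $p<2$ we use superoscillating pulses, which act as if the signal could be changed on one short interval. The identity then shows that the code is useless on long stretches of time, where it can be improved.

### B. Examples

**Example 1 (triangular PSD).** Let $S(f)=\sigma^2[1-|f|/W]^+/W$. Under squared error, the critical rate at distortion $D$ is $2W\sqrt{1-D/\sigma^2}$ [1]. It tends to zero with the bitrate. For every other finite $p\ge1$, the critical rate is $2W$ at all positive bitrates. In particular, $f_R(p)$ is discontinuous at $p=2$.

**Example 2 (a weak remote band).** Add to this PSD a flat band of measure $b$, at any distance from the origin and at any positive level. If the level is below $\theta$, the rate (1) does not change. For $p\ne2$, the critical rate grows by $b$.

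## V. Excess Distortion for Non-Bandlimited Signals

If $f_{\rm Lnd}=\infty$ and $p\neq2$, no finite sampling rate attains the DRF. The next result shows how fast the DRF is approached.

**Theorem 4 (order of the loss).** *Let $2<p<\infty$, $1<\alpha<3$ and $R>0$. Suppose that $S(f)(1+|f|)^\alpha$ is bounded above and below by positive constants. There are $c,C>0$, depending only on $S$, $p$ and $R$, such that for all $f_s\ge1$,*

$$c\,f_s^{\,1-2\alpha}\ \le\ D_p(f_s,R)-D_p(R)\ \le\ C\,f_s^{\,1-2\alpha}.$$

*The upper bound is attained by an ideal low-pass filter followed by uniform sampling.*

The mean squared sampling error of this sampler is $\int_{|f|>f_s/2}S$. The loss in Theorem 4 has the order of the much smaller quantity $\int_{|f|>f_s/2}S^2$. The latter measures the slow fluctuations in the instantaneous power of the discarded band. This suggests that the encoder mainly lacks knowledge of when that band is strong.

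**Example 3 (Gauss–Markov process).** Let $S(f)=f_0^{-1}/(1+(\pi f/f_0)^2)$. Under squared error, the loss is zero beyond a finite sampling rate [1]. For every $p>2$, it is of order $f_s^{-3}$.

## VI. Conclusions

For Gaussian signals satisfying (A), a bitrate constraint lowers the required rate of non-adaptive linear sampling under squared error, and under no other finite power $p\ge1$. The exact statement of [1] therefore cannot be extended within this family of distortion measures. An approximate statement does survive: in the range of Theorem 4, the loss is far smaller than the sampling error.

Our lower bounds use compactness and do not give explicit constants. We have not determined the order of the loss for $p<2$. Adaptive samplers and noise before sampling are also left open.

## Appendix: Proofs

Fix $R>0$ and write $D(\cdot)=D_p(\cdot)$. Let $G$ be standard normal with density $\varphi$, and put

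$$\rho(z)=|z|^p,\qquad \rho_v(z)=\mathbb E\rho(z+\sqrt v\,G).$$

Constants $c,C$ never depend on $T$, the sampler or the code. Codewords are extended by zero outside $[0,T]$. We use the Cameron–Martin theorem and Gaussian concentration in their standard forms [19].

A *pulse* is a real function $u$ whose Fourier transform is smooth and compactly supported in $\mathcal S$. Write

$$u_t=u(\cdot-t),\qquad \|u\|_S^2=\int|\hat u|^2/S .$$

### A. Randomized encoders

**Lemma 5.** *There are $C_0$, $r_T\to\infty$ and $\epsilon_T\to0$, depending only on $S$ and $p$, with the following property. Call a waveform $y$ tame if*

$$\Big(\frac1T\int_0^T|y|^r\Big)^{1/r}\le C_0\sqrt r\qquad(1\le r\le r_T).$$

*For any encoder with output $m$, let the centroid $y_m(s)$ be the smallest minimizer of $y\mapsto\mathbb E[|X(s)-y|^p\mid m]$. Then $y_m$ is tame with probability at least $1-\epsilon_T$. Replacing the other centroids by zero raises the total distortion by at most $T\epsilon_T$.*

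*Proof.* Comparison with $y=0$ and the triangle inequality give $|y_m(s)|\le2\,\mathbb E[|X(s)|^p\mid m]^{1/p}$. Hence, for $r\ge p$,

$$\frac1T\int_0^T|y_m|^r\le2^r\,\mathbb E\Big[\frac1T\int_0^T|X|^r\ \Big|\ m\Big].$$

By the ergodic theorem, the right side converges in $L^1$ to $2^r\mathbb E|X(0)|^r$, uniformly over encoders. Apply this to all integers $r$ up to a slowly growing limit. The last claim follows from the uniform integrability of $T^{-1}\int_0^T|X|^p$. ∎

Fix a codebook of at most $e^{RT}$ tame words, with $T$ large. Suppose that $X=V_0+N$, where $V_0$ and $N$ are independent centered Gaussian processes and $N$ has covariance kernel $\Sigma$.

Let $(N_\tau)_{0\le\tau\le1}$ be Gaussian and independent of $V_0$, with covariance $\min(\tau,\tau')\Sigma(s,s')$ and $N_1=N$. For a given $\tau$, put

$$V_\tau=V_0+N_\tau,\qquad v(s)=(1-\tau)\Sigma(s,s),\qquad \ell_m(x)=\int_0^T\rho_{v(s)}\big(x(s)-y_m(s)\big)\,ds .$$

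With $\beta=\lambda/2$, define

$$Q_x(m)=\frac{e^{-\ell_m(x)/\beta}}{\sum_je^{-\ell_j(x)/\beta}},\qquad F(\tau)=-\beta\,\mathbb E\ln\sum_me^{-\ell_m(V_\tau)/\beta}.$$

Let $d_\tau=\mathbb E\int_0^T|X-y_m|^p$ when $m$ is drawn from $Q_{V_\tau}$. For two indices $m_1,m_2$, define

$$\psi_x(s)=\rho'_{v(s)}\big(x(s)-y_{m_1}(s)\big)-\rho'_{v(s)}\big(x(s)-y_{m_2}(s)\big).$$

This function vanishes outside $[0,T]$. The two indices are always drawn conditionally independently.

**Lemma 6.** *With $m_1,m_2$ drawn from $Q_{V_\tau}$,*

$$F(0)-F(1)=\frac1{4\beta}\int_0^1\mathbb E\langle\psi_{V_\tau},\Sigma\psi_{V_\tau}\rangle\,d\tau,\tag{4}$$

*and $F$ is nonincreasing. Moreover,*

$$0\le d_\tau-TD(R)\le2\big(F(\tau)-TD(R)\big).\tag{5}$$

*Proof.* For each $s$, the process $\rho_{v(s)}(V_\tau(s)-y_m(s))$ is the martingale of conditional expectations of $|X(s)-y_m(s)|^p$. Its differential is $\rho'_{v(s)}(V_\tau(s)-y_m(s))\,dN_\tau(s)$.

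Integrating over $s$ shows that $\ell_m(V_\tau)$ is a continuous square-integrable martingale. The quadratic variation of $\ell_{m_1}-\ell_{m_2}$ grows at rate $\langle\psi_{V_\tau},\Sigma\psi_{V_\tau}\rangle$.

The function $-\beta\ln\sum_me^{-\ell_m/\beta}$ has bounded gradient. Its Hessian form is

$$h\mapsto-\frac1{2\beta}\sum_{m_1,m_2}Q(m_1)Q(m_2)(h_{m_1}-h_{m_2})^2 .$$

Itô's formula gives (4) and the monotonicity.

Let $H=H(m\mid V_\tau)$. Since $X-V_\tau$ is independent of $(V_\tau,m)$, we have $d_\tau=\mathbb E\ell_m(V_\tau)=F(\tau)+\beta H$. Also $I(X;m)\le RT-H$, so (3) gives $d_\tau-TD(R)\ge2\beta H\ge0$. These two relations imply (5). ∎

### B. The component hidden from the sampler

Both lower bounds are proved by contradiction. In Parts B–E we consider a sequence of samplers and codes with $T\to\infty$ and total distortion $T(D(R)+\Delta)$, where $\Delta\to0$. By Lemma 5 we may take all codewords tame. Unlabelled limits refer to this sequence.

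Choose a compact symmetric set $B\subset\mathcal S$ and $\eta>0$ such that $\eta\le\epsilon_0S$ on $B$. Here $\epsilon_0=1/2$, except in Part D, where it may be smaller.

Realize $X=X_0+X_1$ with independent summands of PSDs $S-\eta1_B$ and $\eta1_B$. Let $PW_B$ be the space of real $L^2$ functions with spectrum in $B$, and let $b_s$ be its reproducing kernel at $s$. Then $X_1(s)=\sqrt\eta\,W(b_s)$ for a standard white noise $W$ on $PW_B$.

Each sample is the sum of a linear functional of $X_0$ and a variable $W(\phi_i)$. Let $K$ be the orthogonal projection of $L^2(\mathbb R)$ onto the subspace of $PW_B$ orthogonal to all the $\phi_i$. This subspace has codimension at most $f_sT$. The kernel $k$ of $K$ therefore satisfies

$$k(t,s)^2\le k(t,t)k(s,s),\qquad k(t,t)\le\mu(B),\qquad\int_0^Tk(t,t)\,dt\ge(\mu(B)-f_s)T.\tag{6}$$

Put $N(s)=\sqrt\eta\,W(Kb_s)$ and $V_0=X-N$. Then $\Sigma=\eta k$, and $N$ is independent of the pair consisting of $V_0$ and the samples.

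The distortion of the given code is thus $\mathbb E\ell_m(V_0)$, with $m$ its output, and this is at least $F(0)$. By (5), $F(1)\ge TD(R)$. So (4) provides a $\tau\le1/2$ for which $V:=V_\tau$ satisfies

$$\mathbb E\|K\psi_V\|_2^2\le8\beta T\Delta/\eta\qquad(m_1,m_2\sim Q_V).\tag{7}$$

Fix this $\tau$. From now on $\hat X=y_m$ with $m\sim Q_V$. By (5),

$$\text{the cost of }\hat X\text{ is }T\Lambda+o(T).\tag{8}$$

In view of (3), no modification of $\hat X$ can lower its cost by a fixed positive multiple of $T$.

Let $t$ be uniform on $[0,T]$. Let $\nu$ be an auxiliary random parameter, needed only in Part E. The pair $(t,\nu)$ is independent of the processes above.

A *local perturbation* is a real function $u$, determined by $(t,\nu)$, such that

$$|u(s)|\le\omega(s-t),\qquad\|u\|_S\le a .$$

Here $\omega$ is bounded and integrable, $a\ge1$, and both are fixed along the sequence. The translate to $t$ of a fixed pulse is an example.

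**Lemma 7.** *Let $u,u_1,u_2$ be local perturbations.*

*(a) If $m\sim Q_{V+u}$, then for each $r\ge1$,*

$$\limsup\ \sup_s\mathbb E|y_m(t+s)|^r\le C_ra^r,$$

*where $C_r$ does not depend on $u$ or $a$.*

*(b) Suppose that a sequence of functions of $(t,\nu,x,m_1,m_2)$ tends to zero in probability when $x=V$ and $m_1,m_2\sim Q_V$. Then it also does so when $x=V+u$ and $m_i\sim Q_{V+u_i}$.*

*Proof.* Shifting $X_0$ by $u$ shifts both $X$ and $V$ by $u$. The PSD of $X_0$ is at least $S/2$. So the likelihood ratio $L$ of this shift satisfies

$$\mathbb E[L\ln L]\le a^2,\qquad\|L\|_q\le e^{(q-1)a^2}.\tag{9}$$

(a) The expectation equals $\mathbb E[L|y_{m'}(t+s)|^r]$, where $m'\sim Q_V$ is independent of $t$. Apply Hölder's inequality with exponents $1+a^{-2}$ and $1+a^2$, and use (9) and tameness.

(b) Let $P$ and $P'$ be the first and second laws. By the chain rule,

$$\mathrm{KL}(P'\|P)\le a^2+\sum_{i=1}^2\mathbb E\,\mathrm{KL}(Q_{V+u_i}\|Q_{V+u}).$$

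For any $x,x'$,

$$\mathrm{KL}(Q_x\|Q_{x'})+\mathrm{KL}(Q_{x'}\|Q_x)=\frac1\beta\sum_m\big(Q_x(m)-Q_{x'}(m)\big)\big(\ell_m(x')-\ell_m(x)\big).$$

For $x=V+u_i$ and $x'=V+u$, and a common envelope $\omega$,

$$|\ell_m(x')-\ell_m(x)|\le C\int\omega(s)\big(1+|V(t+s)|+|y_m(t+s)|\big)^{p-1}ds .$$

By (a), this has bounded expectation under either law of $m$. Hence $\mathrm{KL}(P'\|P)$ is bounded. The claim follows from the inequality

$$P'(\mathcal A)\ln\frac1{P(\mathcal A)}\le\mathrm{KL}(P'\|P)+\ln2 .\qquad∎$$

For Theorem 2 we keep $B$ and $\eta$ fixed, with $\mu(B)>f_s$. Put $g_t(s)=k(t,t+s)$ and

$$\Gamma(x)=(K\psi_x)(t)=\int g_t(s)\psi_x(t+s)\,ds .$$

By (7), $\mathbb E\Gamma(V)^2\to0$. Lemma 7(b) gives the analogue of (2): for any local perturbations,

$$\Gamma(V+u)\to0\ \text{ in probability},\qquad m_i\sim Q_{V+u_i}.\tag{10}$$

Let $c_0=(\mu(B)-f_s)/2$ and

$$\mathcal G=\{g\in PW_B:\ \|g\|_2^2\le\mu(B),\ g(0)\ge c_0\}.$$

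Since $\|g_t\|_2^2=g_t(0)=k(t,t)$, (6) gives

$$\mathbb P(g_t\in\mathcal G)\ge c_0/\mu(B).\tag{11}$$

The set $\mathcal G$ is weakly compact and consists of nonzero entire functions. Weak convergence in $\mathcal G$ implies locally uniform convergence.

### C. Proof of Theorem 2 for $p>2$

Fix a pulse $u$ and let $a\ge1$. Draw $m_1\sim Q_V$ and $m_2\sim Q_{V+au_t}$. Put

$$Z_1=V-y_{m_1},\qquad Z_2=V+au_t-y_{m_2},\qquad\zeta(s)=\frac{1+|Z_1(t+s)|+|Z_2(t+s)|}{a}.$$

By Lemma 7(a), $\limsup\sup_s\mathbb E\zeta(s)^r$ is bounded uniformly in $a$, for each $r$.

The next lemma says that the code follows tall peaks. It remains valid if $B$ and $\eta$ vary along the sequence.

**Lemma 8.** *If $p>2$, then for all $A,r>0$,*

$$\lim_{a\to\infty}\limsup\ \mathbb E\int_{-A}^A\zeta(s)^r\,ds=0 .$$

*Proof.* Let $\|\cdot\|_{(t)}$ be the $L^p$ norm on $[t-A,t+A]$. The moments of $Z_1$ are bounded independently of $a$, and so are all higher moments of $\zeta$. It therefore suffices to show, for each $\epsilon>0$ and all large $a$, that

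$$\limsup\mathbb P\big(\|Z_2\|_{(t)}>\epsilon a\big)\le\epsilon .$$

Suppose that this fails for a large $a$, and pass to a subsequence. For $t\in[A,T-A]$, let

$$\mathcal A_t=\big\{\|X-\hat X\|_{(t)}\ge\epsilon a/2,\ \ \|X-au_t\|_{(t)}\le\epsilon a/4\big\},$$

and let $\mathcal A_t$ be empty for other $t$.

After $X_0$ is shifted by $au_t$, the two norms have the joint law of $\|Z_2+X-V\|_{(t)}$ and $\|X\|_{(t)}$. The moments of $X$ and $X-V$ do not depend on $a$. So $\mathcal A_t$ has probability at least $\epsilon/2$ under the shifted law. By (9) and Cauchy–Schwarz, its probability under the original law is at least

$$\pi=(\epsilon/2)^2e^{-Ca^2}.$$

Both probabilities are averaged over $t$.

Choose a translate of the grid $2A\mathbb Z$ whose points $t_1,\dots,t_J$ in $[A,T-A]$ satisfy

$$n:=\sum_j\mathbb P(\mathcal A_{t_j})\ge\frac{\pi T}{2A}\ge\pi J .$$

Whenever $\mathcal A_{t_j}$ occurs, replace $\hat X$ on the $j$th window by $au_{t_j}$. The expected distortion falls by at least $n(\epsilon a/4)^p$. The mutual information rises by at most the entropy of the indicators, which is at most $n\ln(eJ/n)\le n\ln(e/\pi)$.

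Since $p>2$, we have $(\epsilon a/4)^p-\lambda\ln(e/\pi)\ge1$ for large $a$. The cost then falls by at least $\pi T/(2A)$, contradicting (8). ∎

By (10), the quantity $a^{1-p}[\Gamma(V+2au_t)-\Gamma(V+au_t)]$ tends to zero in probability for each $a$. It equals $\int g_t(s)\Theta(s)\,ds$, where

$$\Theta=a^{1-p}\big[\rho_v'(Z_1+2au)-\rho_v'(Z_1+au)-\rho_v'(Z_2+au)+\rho_v'(Z_2)\big].$$

Here $u$ is evaluated at $s$, and $v$, $Z_1$, $Z_2$ at $t+s$.

If $v=Z_1=Z_2=0$, then $\Theta=(2^{p-1}-2)\rho'(u)$. In general,

$$\big|\Theta-(2^{p-1}-2)\rho'(u)\big|\le C\min\{|u|,\zeta\}\,(1+\zeta)^{p-2}.$$

For the bound with $|u|$, apply the mean value theorem to the two differences in $\Theta$, and use $|\rho'(u)|\le C|u|$. For the bound with $\zeta$, compare each of the four terms with its value at $v=Z_1=Z_2=0$.

Multiply by $|g_t|\le\mu(B)$ and integrate. Use Lemma 8 on $[-A,A]$ and the bound with $|u|$ outside it. Letting $a\to\infty$ and then $A\to\infty$, and noting that $2^{p-1}\neq2$, we obtain

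$$\int g_t\,\rho'(u)\to0\quad\text{in probability, for every pulse }u.\tag{12}$$

Now take $g\in\mathcal G$. Mollifying $\hat g$ gives pulses that converge to $g$ in $L^2$ and in $L^\infty$. Along them,

$$\int g\,\rho'(u)\to p\int|g|^p>0 .$$

By weak compactness, there are finitely many pulses $u^{(j)}$ and a $c>0$ with $\max_j\int g\rho'(u^{(j)})\ge c$ for all $g\in\mathcal G$. This contradicts (11) and (12). ∎

### D. Proof of Theorem 2 for $1\le p<2$

We first show that sending nothing has strictly suboptimal cost.

**Lemma 9.** $\Lambda<D(0)$.

*Proof.* By (3), $\Lambda\le D(0)$. Suppose that equality holds, and put

$$\Phi_y(x)=\int_0^T\big(|x|^p-|x-y|^p\big).$$

Let $\phi$ be a bounded probability density with respect to the law of $X$. Consider the channel that outputs $y$ with probability $\epsilon\phi(X)$, and zero otherwise. Its mutual information is at most $\epsilon\,\mathbb E\phi\ln\phi+O(\epsilon^2)$. Letting $\epsilon\to0$ in (3) gives $\mathbb E\phi\Phi_y\le\lambda\mathbb E\phi\ln\phi$.

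Take $\phi\propto e^{\min(\Phi_y,n)/\lambda}$ and let $n\to\infty$. This yields $\mathbb Ee^{\Phi_y(X)/\lambda}\le1$ for every $y$. By the variational formula for relative entropy, any pair $(X',Y')$ with finite $p$th moments then satisfies

$$\mathbb E\Phi_{Y'}(X')\le\lambda\big[I(X';Y')+\mathrm{KL}(P_{X'}\|P_X)\big].\tag{13}$$

Take reconstructions $Y$ with $I(X;Y)\le RT$ and distortion $T(D(R)+o(1))$. By our supposition, $\mathbb E\Phi_Y(X)=T(\lambda R+o(1))$.

Let $\tilde X$ be the conditional mean of $X$ given the values $X(j/\Omega)$, $0\le j\le\Omega T$. By mean-square continuity, $\|X(s)-\tilde X(s)\|_p\le\epsilon(\Omega)$ on $[0,T]$, where $\epsilon(\Omega)\to0$ as $\Omega\to\infty$.

For $0<\gamma<1$, put $X'=X+\gamma\tilde X$ and $Y'=(1+\gamma)Y$. This dilates at most $\Omega T+1$ independent Gaussian coordinates, so $\mathrm{KL}(P_{X'}\|P_X)\le(\Omega T+1)\gamma^2$. Since $X'=(1+\gamma)X-\gamma(X-\tilde X)$, homogeneity and Hölder's inequality give

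$$\mathbb E\Phi_{Y'}(X')\ge(1+\gamma)^p\,\mathbb E\Phi_Y(X)-C\gamma\epsilon(\Omega)T .$$

Substitute into (13) and let $T\to\infty$. We get $\lambda R\le C\epsilon(\Omega)+\lambda\Omega\gamma$, which is false for large $\Omega$ and small $\gamma$. ∎

*Choice of parameters.* By Lemma 9, there are $\kappa>0$, $A>0$ and a test channel on $[0,A]$ whose cost is at most $A(D(0)-3\kappa)$.

Let $\|u\|_0^2=\int|\hat u|^2/(S-\eta1_B)$, so that $\|u\|_0^2\le\|u\|_S^2/(1-\epsilon_0)$. Fourier transforms of pulses can approximate $S$ in $L^2(\mathcal S,df/S)$. Along such an approximation, $u(0)/\|u\|_S\to\sigma$.

We may thus choose $\epsilon_0$ small, then $B$ and $\eta$, and then a pulse $u$ with $\|u\|_0=1$ and

$$\big(u(0)-\sqrt{\sigma^2-u(0)^2}\big)\|G\|_p\ge(D(0)-\kappa)^{1/p}.\tag{14}$$

Also fix a pulse $w$ with $w(0)=1$.

*Step 1: the two codewords agree locally.* We claim that, for each $\delta>0$ and $m_1,m_2\sim Q_V$,

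$$\int_0^\delta g_t(s)\,w(s)\,(y_{m_1}-y_{m_2})(t+s)\,ds\to0\quad\text{in probability}.\tag{15}$$

For a real number $b$, put $\Psi(s,b)=g_t(s)\psi_{V+b}(t+s)$. We have $\sup|\rho_v''|\le Cv^{p/2-1}$. Since $\tau\le1/2$, (6) gives $|g_t(s)|\le C\sqrt{v(t+s)}$. As $p\ge1$, it follows that $|\partial_b\Psi|\le C$.

For a function $e$, define

$$J(e)=\int\big[\Psi(s,e(s)+w(s))-\Psi(s,e(s))\big]\,ds .$$

Then, surely,

$$|J(e)|\le C\|w\|_1,\qquad|J(e)-J(e')|\le2C\int\min\{|w|,|e-e'|\}.\tag{16}$$

If $e$ is a pulse, then $J(e)=\Gamma(V+e_t+w_t)-\Gamma(V+e_t)$. So $\mathbb E|J(e)|\to0$ by (10) and (16).

Pulses are dense in the continuous functions on any compact interval. Indeed, a measure on the interval that annihilates them has an entire Fourier transform vanishing on $\mathcal S$, and so is zero. The approximating pulses may be huge outside the interval, but (16) is insensitive to this. We conclude that $\mathbb E|J(b1_{[0,\delta]})|\to0$ for every real $b$.

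Let $\chi_M(b)=M^{1-p}\,b\,\varphi(b/M)$. Then $\int\chi_M=0$, and Gaussian integration by parts gives

$$\int\rho'(z+b)\chi_M(b)\,db=M^2\rho_1''(z/M).$$

Integrate $J(b1_{[0,\delta]})$ against $\chi_M$. The contribution of $s\notin[0,\delta]$ does not depend on $b$, so it cancels. The rest is a mixed second difference of $M^2\rho_1''(\cdot/M)$. Since $\rho_1^{(5)}$ is bounded, Taylor's theorem gives

$$\int J(b1_{[0,\delta]})\chi_M(b)\,db=\rho_1^{(4)}(0)\int_0^\delta g_t(s)w(s)(y_{m_2}-y_{m_1})(t+s)\,ds+\mathcal R,$$

where

$$|\mathcal R|\le\frac CM\int_0^\delta\big(1+V^2+y_{m_1}^2+y_{m_2}^2\big)(t+s)\,ds .$$

For fixed $M$, the left side tends to zero in $L^1$ by dominated convergence. Tameness gives $\mathbb E|\mathcal R|\le C\delta/M$. Finally,

$$\rho_1^{(4)}(0)=\mathbb E\big[|G|^p(G^4-6G^2+3)\big]=p(p-2)\,\mathbb E|G|^p\ne0 .$$

Letting $M\to\infty$ proves (15).

*Step 2: the code is useless where $k(t,t)$ is not small.* Given $t$, let $\xi$ be the standard normal variable in the linear span of $X_0$ with $\mathbb E[\xi X_0(s)]=u_t(s)$. Let $\xi'$ be an independent copy, and put

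$$V'=V+(\xi'-\xi)u_t .$$

Then $V'$ has the law of $V$ and is independent of $\xi$. Draw $m_1\sim Q_V$ and $m_2\sim Q_{V'}$.

Relation (15) still holds for this pair. By Lemma 7(b), it holds with $m_2\sim Q_{V+bu_t}$ for each fixed $b$. By dominated convergence, it holds when $b$ is an independent standard normal variable. Finally, $(\xi,\xi'-\xi)$ has a fixed density with respect to the standard Gaussian law on $\mathbb R^2$.

Let a bar denote the average over $[t,t+\delta]$. The functions $g_tw$ are uniformly Lipschitz, being uniformly bounded and bandlimited. So (15) and tameness give

$$\limsup\ \mathbb E\big[k(t,t)^2(\bar y_{m_1}-\bar y_{m_2})^2\big]\le C\delta^2 .\tag{17}$$

Now condition on $t$. The variable $\bar y_{m_2}$ is independent of $\xi$, so $\|u(0)\xi-\bar y_{m_2}\|_p\ge u(0)\|G\|_p$. Also $X(t)-u(0)\xi$ is Gaussian with variance $\sigma^2-u(0)^2$. By (14),

$$\|X(t)-\bar y_{m_2}\|_p\ge(D(0)-\kappa)^{1/p}.$$

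Put $d(s)=\mathbb E|X(s)-\hat X(s)|^p$. Jensen's inequality gives $\bar d(t)\ge\|\bar X-\bar y_{m_1}\|_p^p$. By the triangle inequality,

$$\bar d(t)\ge D(0)-\kappa-C\big(\|X(t)-\bar X\|_2+\|\bar y_{m_1}-\bar y_{m_2}\|_2\big).\tag{18}$$

Fix any $c_1>0$. By (17) and mean-square continuity, the last term of (18) has integral at most $T(\epsilon(\delta)+o(1))$ over $\{t:k(t,t)\ge c_1\}$, where $\epsilon(\delta)\to0$ as $\delta\to0$.

*Step 3: improving the code.* Divide $[0,T]$ into blocks of length $A$. Let $\mathcal U$ be the union of the complete blocks that contain a point $t$ with $g_t\in\mathcal G$. By (11), $\mu(\mathcal U)\ge cT$ for large $T$.

Members of $\mathcal G$ have isolated zeros. By compactness, the measure of $\{|s|\le A:|g(s)|<\epsilon\}$ tends to zero with $\epsilon$, uniformly over $g\in\mathcal G$. Also $k(t+s,t+s)\ge g_t(s)^2/\mu(B)$ by (6).

We can therefore fix $c_1>0$ such that $k(s,s)\ge c_1$ on all but a fraction $\kappa/D(0)$ of each block of $\mathcal U$. Then (18) gives

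$$\int_{\mathcal U}\bar d\ge(D(0)-2\kappa)\mu(\mathcal U)-T(\epsilon(\delta)+o(1)).$$

Extending each block by $\delta$ adds a set of measure at most $T\delta/A$. Since $\int_0^Td^2\le CT$, we have

$$\int_{\mathcal U}\bar d\le\int_{\mathcal U}d+CT\sqrt{\delta/A}.$$

As $\delta$ is arbitrary,

$$\int_{\mathcal U}d\ge(D(0)-2\kappa)\mu(\mathcal U)-o(T).$$

On each block of $\mathcal U$, replace $\hat X$ by the output of the length-$A$ test channel chosen above. Run these channels conditionally independently given $X$. The total mutual information is then at most that of $\hat X$ plus the sum of theirs. The cost falls by at least $\kappa\mu(\mathcal U)-o(T)$, contradicting (8). ∎

### E. Proof of the lower bound in Theorem 4

Theorem 2 and monotonicity in $f_s$ cover any bounded range of $f_s$. If the bound fails, there is therefore a sequence $f_s\to\infty$ along which the excess distortion is $o(f_s^{1-2\alpha})$.

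Choose $\Omega$ with $\Omega/f_s\to\infty$ slowly, and then choose long tame codes with $\Delta=o(\Omega^{1-2\alpha})$. Apply Part B with $B=[-\Omega-1,\Omega+1]$ and $\eta=c\,\Omega^{-\alpha}$. By (7),

$$\mathbb E\|K\psi_V\|_2^2=o(\eta\Omega T).\tag{19}$$

Fix a nonzero pulse $u$ with spectrum in $[-1,1]$. Let $\nu$ be uniform on $[-\Omega,\Omega]$ and independent of $t$. Define two elements of $PW_B$ by

$$e_1(s)=u_t(s)\cos2\pi\nu s,\qquad e_2(s)=u_t(s)\sin2\pi\nu s .$$

For every real $h\in L^2$, Plancherel's theorem gives

$$\mathbb E\big[\langle h,e_1\rangle^2+\langle h,e_2\rangle^2\big]\le\frac{\|h\|_2^2\|u\|_2^2}{2\Omega T}.$$

Apply this to $h=K\psi_V$, which is independent of $(t,\nu)$. Apply it also to an orthonormal basis of the span of the $\phi_i$, which has at most $f_sT$ elements. By (19) and $f_s/\Omega\to0$,

$$\eta^{-1/2}\langle Ke_j,\psi_V\rangle\to0,\qquad\|e_j-Ke_j\|_2\to0\qquad\text{in mean square}.\tag{20}$$

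The function $\sqrt\eta\,e_j$ is a local perturbation. By Lemma 7(b), the first limit also holds in probability with $\psi_{V+\sqrt\eta e_j}$ in place of $\psi_V$, for the same $m_1,m_2\sim Q_V$. Subtracting,

$$\big\langle Ke_j,\ \eta^{-1/2}(\psi_{V+\sqrt\eta e_j}-\psi_V)\big\rangle\to0\quad\text{in probability}.\tag{21}$$

Put $\dot\psi_x=\rho_v''(x-y_{m_1})-\rho_v''(x-y_{m_2})$. For bounded $b$,

$$|\rho_v''(z+b)-\rho_v''(z)|\le C|b|^{\min(1,p-2)}(1+|z|)^{p-2}.$$

By tameness, the difference quotient in (21) is bounded in $L^2(\mathbb P\times ds)$. Since $\eta\to0$, it differs from $e_j\dot\psi_V$ by $o(1)$ in that norm.

By (20) we may replace $Ke_j$ by $e_j$ in (21). Summing over $j$ and using $e_1^2+e_2^2=u_t^2$, we obtain

$$\int u_t^2\,\dot\psi_V\to0\quad\text{in probability}.$$

Apply Lemma 7(b) again, with $x=V+au_t$, $m_1\sim Q_V$ and $m_2\sim Q_{V+au_t}$. In the notation of Part C, for each $a$,

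$$a^{2-p}\int u^2\big[\rho_v''(Z_1+au)-\rho_v''(Z_2)\big]\to0\quad\text{in probability}.$$

The left side differs from $p(p-1)\int|u|^p>0$ by at most

$$C\int u^2\,\zeta^{\min(1,p-2)}(1+\zeta)^{p-2}.$$

By Lemma 8 and the moment bounds on $\zeta$, the upper limit of the expectation of this error tends to zero as $a\to\infty$. This is a contradiction. ∎

### F. Proof of the upper bound in Theorem 4

Fix $f_s\ge1$ and let $T\to\infty$. The constants below do not depend on $f_s$. Since $1<\alpha<3$,

$$\mathbb E|X(s+h)-X(s)|^2\le Ch^{\alpha-1}\qquad(0\le h\le1).\tag{22}$$

*Step 1: centroids inherit this regularity.* Take asymptotically optimal tame codebooks for direct encoding of $X$. Use the encoder $Q_X$, that is, take $\tau=1$. Since $F(1)\le\mathbb E\min_m\ell_m(X)$, (5) shows that its distortion is $TD(R)+o(T)$. Let $z_m$ be the centroids for this encoder. Their distortion is no larger.

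Fix a pulse $u$ with $\|u\|_S=1$ and $u(0)>0$. For $t$ uniform on $[0,T]$, write $X=X^\perp+\xi u_t$, with $\xi$ standard normal and independent of $X^\perp$.

Given $(t,X^\perp,m)$, the density of $\xi$ is proportional to $\varphi(\xi)Q_{X^\perp+\xi u_t}(m)$. Its logarithmic derivative is

$$\mathsf s=-\xi-\frac1\beta\Big(\dot\ell_m-\sum_jQ_X(j)\dot\ell_j\Big),\qquad\dot\ell_j=\int_0^T\rho'(X-y_j)\,u_t .$$

By tameness, each moment of $\mathsf s$ stays bounded.

A density on the line is at most the integral of the modulus of its derivative. So the density of $X(t)$ given $(t,m)$ is at most

$$M=\mathbb E\big[|\mathsf s|\ \big|\ t,m\big]/u(0),$$

and each moment of $M$ stays bounded. It follows that

$$\mathbb E\big[|X(t)-z_m(t)|^{p-2}\ \big|\ t,m\big]\ge\tfrac12(4M)^{2-p}.$$

The centroids satisfy $\mathbb E[\rho'(X(s)-z_m(s))\mid m]=0$. Subtract these equations at $s=t$ and $s=t+h$. The function $\rho'$ is increasing, and

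$$c|a|^{p-2}|a-b|\le|\rho'(a)-\rho'(b)|\le C(|a|+|b|)^{p-2}|a-b| .$$

Hence $|z_m(t+h)-z_m(t)|$ is at most

$$CM^{p-2}\,\mathbb E\Big[|X(t+h)-X(t)|\,\big(|X(t)|+|X(t+h)|+|z_m(t+h)|\big)^{p-2}\ \Big|\ t,m\Big].$$

By Hölder's inequality and (22), the quantity

$$\mathcal E(z_m)=f_s\int_0^{1/f_s}\frac1T\int_0^{T-h}|z_m(s+h)-z_m(s)|^4\,ds\,dh$$

has expectation at most $C_1f_s^{2-2\alpha}$.

*Step 2: expurgation.* Keep only the tame centroids with $\mathcal E(z_m)\le4C_1f_s^{2-2\alpha}$. By Lemma 5 and Markov's inequality, the chosen centroid is kept with probability at least $1/2$.

The $L^p[0,T]$ distance from $X$ to any finite set is a Lipschitz function of the white noise that generates $X$. By interpolation between $L^2$ and $L^\infty$, the Lipschitz constant is at most $\max(\sigma,\|S\|_\infty^{1/2})$. By Gaussian concentration, this distance is within $O(1)$ of its mean in every $L^r$.

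Let $\delta_{\rm all}$, $\delta_{\rm kept}$ and $\delta_{\rm chosen}$ be the distances from $X$ to all the centroids, to the kept ones and to the chosen one, each divided by $T^{1/p}$. Then

$$\delta_{\rm all}\le\delta_{\rm chosen},\qquad D(R)\le\mathbb E\delta_{\rm all}^p\le\mathbb E\delta_{\rm chosen}^p\to D(R).$$

Since $\delta_{\rm all}$ concentrates, $\delta_{\rm chosen}\to D(R)^{1/p}$ in probability. The variable $\delta_{\rm kept}$ also concentrates, and it is at most $\delta_{\rm chosen}$ with probability at least $1/2$. Hence $\mathbb E\delta_{\rm kept}^p\le D(R)+o(1)$.

*Step 3: removing the high band.* Apply Lemma 6 to the kept codebook. Let $V_0$ and $N$ be the parts of $X$ in $|f|\le f_s/2$ and $|f|>f_s/2$. Step 2 gives $F(1)\le TD(R)+o(T)$.

For $|f|\ge f_s/2$ we have $f_s\int_0^{1/f_s}|e^{2\pi ifh}-1|^2dh\ge1$. Therefore

$$\langle\psi,\Sigma\psi\rangle\le Cf_s^{-\alpha}\cdot f_s\int_0^{1/f_s}\|\psi(\cdot+h)-\psi\|_2^2\,dh .$$

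Take $\psi=\psi_{V_\tau}$. Here $v$ is constant in time, and $V_\tau$ satisfies (22). Inside $[0,T]$, the increments of $\psi$ are bounded by those of $V_\tau$ and the two codewords, times a polynomial in their magnitudes. The two end intervals contribute at most $C\|\psi\|_4^2$.

Cauchy–Schwarz, tameness and the bound on $\mathcal E$ now give

$$\mathbb E\langle\psi,\Sigma\psi\rangle\le Cf_s^{-\alpha}\big(Tf_s^{1-\alpha}+\sqrt T\big).$$

By (4) and (5), the encoder $Q_{V_0}$ has distortion at most

$$TD(R)+CTf_s^{1-2\alpha}+o(T).$$

It remains to use only the samples $V_0(j/f_s)$, $1\le j\le f_sT$. Let the encoder draw $V_0'$ from the conditional law of $V_0$ given these samples, and apply $Q_{V_0'}$. Then $V_0'+N$ has the law of $X$. Mean-square convergence of the sampling series gives $\mathbb E\int_0^T|V_0-V_0'|^2=o(T)$. The same holds for the $p$th power, since the difference is Gaussian with bounded variance. The triangle inequality completes the proof. ∎

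### G. Proof of Proposition 1

The inequality $D_p(f_s,R)\ge D_p(R)$ is immediate.

For the reverse inequality, fix $\epsilon>0$. Since $\mathcal S$ is open, for small $\delta$ it contains finitely many bands $\pm[j\delta,(j+1)\delta]$ that carry all but $\epsilon$ of the power and have total measure less than $f_{\rm Lnd}$.

Each band is determined in mean square by its uniform samples at rate $2\delta$. Keep the samples taken in $[0,T]$, and let $\tilde X$ be the conditional mean of $X$ given them. For large $T$ there are at most $f_sT$ samples, and the time-averaged variance of $X-\tilde X$ is at most $2\epsilon$. This error is Gaussian, so its time-averaged $p$th moment tends to zero with $\epsilon$.

Encode $\tilde X$ by its nearest word in an asymptotically optimal codebook for $X$. In $L^p[0,T]$,

$$\|X-\hat X\|\le\min_m\|X-y_m\|+2\|X-\tilde X\| .$$

Let $T\to\infty$ and then $\epsilon\to0$. ∎
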